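# The Price of Extrapolation in Decentralized Federated Learning: Sharp Stability Exponents on Lazy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DFedCata speeds up decentralized federated learning by extrapolating each client's model after every gossip step. Its published stability bound contains a factor $\sqrt m$, where $m$ is the number of clients. We determine how far this factor can be reduced for lazy symmetric mixing matrices with a fixed spectral gap, bounded smooth Lipschitz losses, and step sizes of order $1/t$. It can be replaced by $m^{\theta(\beta)+\varepsilon}$ for an explicit function $\theta$ of the extrapolation parameter $\beta$, and no exponent below $\theta(\beta)$ is valid for every gap. The exponent vanishes exactly when $\beta\le1/3$, and it tends to $1/2$ as $\beta\to1$. For $\beta\ge0.96$ we also construct a smooth convex problem on a lazy hypercube whose expected generalization error shows a polynomial loss in $m$. Finally, for linear gossip schemes designed from the spectral gap alone, we find the exact trade-off between the exponents of consensus speed and of worst-case $\ell_1$ amplification, as the gap tends to zero.

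## I. Introduction

In Decentralized Federated Learning (DFL), $m$ clients with $S$ samples each alternate between local training and averaging with their neighbors. Li et al. [1] proposed DFedCata, which adds a proximal term to local training and a Nesterov extrapolation with parameter $\beta$ after averaging. With step sizes of order $1/t$ and a fixed spectral gap, their stability bound after $T$ rounds has order
$$
\frac1S\Big(\sqrt m\cdot\frac{T^{a}}{m}\Big)^{\frac1{1+a}},\tag{1}
$$
where $a\in(0,1]$ is a step-size constant.

The factor $\sqrt m$ looks removable. The same factor appears in an analysis of decentralized FedAvg [2], while Le Bars et al. [3] obtain a generalization bound for decentralized SGD (D-SGD) without it, on every network. Their argument uses the nonnegativity of gossip weights: averaging cannot increase the total discrepancy between two runs. Extrapolation puts a negative weight on the previous model. Does this only break the proof, or does it change the answer?

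We show that it changes the answer. A perturbation at one client spreads as an oscillating wave. The signed sum of the wave stays bounded, but on an expanding network its absolute sum can grow polynomially in $m$. Clients with different curvatures then convert the absolute sum into a shift of the averaged model.

Our contributions concern lazy symmetric mixing matrices, meaning that all self-weights are at least $1/2$.

- **The sharp exponent.** For bounded smooth Lipschitz losses and a fixed gap, $\sqrt m$ in (1) can be lowered to $m^{\theta(\beta)+\varepsilon}$. We give a lower bound that matches our upper bound up to $(mT)^{\varepsilon}$, when the gap is a small enough constant and $S,T\ge m^\varepsilon$ (Theorems 1 and 2). At the value $\beta=0.99$ used in [1], $\theta(\beta)>0.398$.
- **A convex example.** For $\beta\ge0.96$, large $m$ and $T\ge C\ln m$, the expected generalization error on a lazy hypercube can be at least $m^{-1/2-2.4\sqrt{1-\beta}}/(S\ln^2T)$. D-SGD guarantees $O(\ln T/(mS))$ on the same problem (Theorem 3).
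- **A limit for all linear gossip.** Among schemes that do not depend on $m$, amplification $O(m^\vartheta)$ permits the consensus rate $\gamma^{\alpha(\vartheta)+o(1)}$ at gap $\gamma\to0$, and no more. The exponent $\alpha(\vartheta)$ is explicit, and it exceeds the Chebyshev value $1/2$ for every $\vartheta\in(0,1/2)$ (Theorem 4).

## II. Related Work

**Stability of decentralized learning.** Hardt et al. [4] developed the stability analysis of SGD. For convex losses, D-SGD satisfies the centralized bound on every graph [5], [3]. For non-convex losses, [3] gives a bound of order $(T^a/m)^{1/(1+a)}/S$. Later work treats multiple gossip steps [6], high-probability bounds [7] and directed networks [8]. These are analyses of mixing with nonnegative weights. We know of no earlier stability lower bound caused by extrapolated gossip.

**Instability of acceleration.** Nesterov's method can be exponentially unstable on a single machine [9], [10]. Like those constructions, ours place curvature along the trajectory. The cause is different: our step sizes are too small for the single-machine effect, and the loss disappears under exact averaging. Amplifying a discrepancy with a concave quadratic is a standard device [11].

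**Accelerated gossip and $L^p$ spectra.** Second-order diffusion [12], Chebyshev gossip [13] and their successors [14], [15] are mainly analyzed in Euclidean norm. Second-order diffusion is known to create negative loads [16]. Our analysis borrows three ideas:

- the sector of angle $\arcsin|1-2/p|$ for symmetric Markov generators [17], and its proof by reduction to two points [18];
- the elliptical $L^p$ spectra of regular trees [19];
- the potential-theoretic view of polynomial iterations [20].

The new steps are to turn these into matching exponents for finite networks, and to transfer the exponents to a learning algorithm.

## III. Methodology

### A. Notations and Problem Setup

We write $|\cdot|$ for the Euclidean norm. For a collection $y=(y_1,\dots,y_m)$, let $\bar y$ be its mean and $\|y\|_p=(\frac1m\sum_i|y_i|^p)^{1/p}$. For a matrix, $\|M\|_p$ is the induced norm, so $\|M\|_1$ is the largest absolute column sum. Let $J=\mathbf 1\mathbf 1^\top/m$.

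Client $i$ holds $S$ independent samples from a distribution $\mathcal D_i$. The population risk is $F(x)=\frac1m\sum_i\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi)$, and $\widehat F$ is the average loss over all $mS$ samples.

### B. DFedCata Algorithm

Start from $x_i^0=x_i^1=0$. In round $t=1,\dots,T$, client $i$ computes
$$
\begin{aligned}
x_{i,0}^t&=y_i^t=x_i^t+\beta(x_i^t-x_i^{t-1}),\\
x_{i,k+1}^t&=x_{i,k}^t-\eta_{t,k}\big(\nabla f(x_{i,k}^t;\xi_{i,k}^t)+\lambda(x_{i,k}^t-y_i^t)\big),\qquad 0\le k<K,\\
x_i^{t+1}&=\textstyle\sum_jW_{ij}\,x_{j,K}^t .
\end{aligned}
$$
Each $\xi_{i,k}^t$ is drawn independently and uniformly from the client's dataset. The output is $\bar x^{T+1}$.

Let $r_i^t=x_{i,K}^t-y_i^t$ be the local displacement. Define polynomials by $G_{-1}=0$, $G_0=1$ and $G_{k+1}(w)=w\big((1+\beta)G_k(w)-\beta G_{k-1}(w)\big)$. Induction gives
$$
y^t=\sum_{s<t}G_{t-s}(W)\,r^s,\qquad \bar x^{T+1}=\sum_{s\le T}G_{T-s}(1)\,\bar r^s,\tag{2}
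$$
with $1\le G_k(1)\le1/(1-\beta)$. We call $\|G_k(W)\|_1$ the *gain* at lag $k$.

## IV. Theoretical Analysis

### A. Definitions and Assumptions

**Definition 1 (Lazy networks).** For $\psi\in(0,1)$, let $\mathcal W_m(\psi)$ be the set of matrices $W=(I+P)/2$ such that $P$ is a symmetric stochastic $m\times m$ matrix and the second largest eigenvalue of $W$ is at most $\psi$.

**Definition 2 (The exponent).** For complex $z$, put $b(z)=(1+\beta)z-\beta$, $w_z=z^2/b(z)$ and $\zeta_z=2w_z-1$. Define
$$
\kappa(\beta)=\inf\Big\{\frac\sigma u:\ u>0,\ \sigma\ge0,\ v\in\mathbb R,\ |z|=1,\ \zeta_z=\frac{\cosh(\sigma+\mathrm iv)}{\cosh u}\Big\},\qquad
\theta(\beta)=\frac{1-\kappa(\beta)}2 .
$$

**Assumption 1 (Losses).** Every $f(\cdot;\xi)$ is $L$-smooth and $L_G$-Lipschitz.

**Assumption 2 (Boundedness).** The losses take values in $[0,U]$.

**Assumption 3 (Parameters).** We have $\beta\in[0,1)$ and $\eta_{t,k}=\mu(1-\beta)/(tK+k)$, where $a=\mu L\in(0,1]$ and $0\le\lambda\mu\le1/2$.

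The schedule is that of [1, Theorem 2]. Assumption 1 implies the variance and heterogeneity assumptions of [1].

**Definition 3 (Worst-case stability).** Run DFedCata with the same sampling indices on two datasets that differ in one sample, and call the outputs $\bar x$ and $\bar x'$. Let $\mathcal E_\psi(m,S,T)$ be the supremum of $\mathbb E|f(\bar x;\xi)-f(\bar x';\xi)|$. It is taken over $W\in\mathcal W_m(\psi)$, losses satisfying Assumptions 1 and 2, pairs of datasets, and test samples $\xi$.

This is the form of uniform stability bounded in [1, Theorem 2], evaluated at the algorithm's output.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on all fixed parameters, including $\beta,K,\psi,\varepsilon$. They never depend on $m,S,T$ or on the particular network.

### B. Gain Analysis

**Primary Challenges.** The eigenvalues of $W$ give only $\|G_k(W)\|_1=O(\sqrt m)$. A sharper estimate needs the resolvent of $W$ on $\ell_p$ at complex points, uniformly over networks. A matching example must imitate a tree whose branching number need not be an integer.

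**Theorem 1.** *Let $\beta\in[0,1)$ and $\varepsilon>0$.*

1. *We have $0\le\theta(\beta)<1/2$, and $\theta(\beta)=0$ if and only if $\beta\le1/3$. Also $\theta(0.99)>0.398$, and $\theta(\beta)=\frac12-(1+o(1))\sqrt{1-\beta}$ as $\beta\to1$.*
2. *For every $\psi\in(0,1)$, all $W\in\mathcal W_m(\psi)$ satisfy $\sup_k\|G_k(W)\|_1\le Cm^{\theta(\beta)+\varepsilon}$.*
3. *There is $\psi_0=\psi_0(\beta,\varepsilon)<1$ such that, for every large $m$, some $W\in\mathcal W_m(\psi_0)$ and some $1\le k\le C\ln m$ satisfy $\|G_k(W)\|_1\ge m^{\theta(\beta)-\varepsilon}$.*

**Remark 1.** Extrapolated gossip reaches consensus at a linear rate on all these networks. The gain is a transient effect. Since $\|G_k(W)\|_1=\|G_k(W)\|_\infty$, it is also the largest value that one client can reach when every client injects a number in $[-1,1]$.

### C. Generalization Analysis

**Primary Challenges.** A large gain does not by itself move the output, because the wave cancels in the mean. The losses must detect the wave at the right moment, although they cannot depend on time. We use one model coordinate as a clock.

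Put
$$
A=\frac{T^a}m,\qquad B=m^{\theta(\beta)}A,\qquad
\Phi=\min\Big\{1,\ \frac BS,\ \frac{A^{1/(1+a)}+B^{1/(2+a)}}S\Big\}.
$$

**Theorem 2.** *Let Assumption 3 hold and let $\varepsilon\in(0,1)$.*

1. *For every $\psi\in(0,1)$ and all $m,S,T$, we have $\mathcal E_\psi(m,S,T)\le Cm^\varepsilon\Phi$.*
2. *There is $\psi_0=\psi_0(\beta,\varepsilon)<1$ such that $\mathcal E_\psi(m,S,T)\ge(mT)^{-\varepsilon}\Phi$ whenever $\psi\ge\psi_0$, $m$ is large and $S,T\ge m^\varepsilon$. Two-dimensional losses suffice.*

**Remark 2.** Since $\Phi\le2B^{1/(1+a)}/S$, part 1 replaces $\sqrt m$ in (1) by $m^{\theta(\beta)+\varepsilon}$ for any $\varepsilon>0$. Taking $T^a\asymp m^{1-\theta(\beta)}$ in part 2 shows that no exponent below $\theta(\beta)$ works for all $\psi$.

For $T^a\le m^{1-\theta(\beta)}$ we have $\Phi=m^{\theta(\beta)}\cdot T^a/(mS)$. In this range, at fixed $\mu$, raising $\beta$ above $1/3$ costs a polynomial factor in worst-case stability. So the improvement with $\beta$ suggested in [1, Remark 2] does not hold in the worst case. The extra term stops dominating once $T^a\ge m^{1+(1+a)\theta(\beta)}$.

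Uniform stability concerns the most influential sample, so it could overstate the generalization error. The next result bounds that error directly.

**Theorem 3.** *Let Assumption 3 hold with $\beta\ge0.96$. Let $m=4^n$ be large, $T\ge C\ln m$ and $S\ge1$. There are convex losses satisfying Assumption 1, client distributions, and a lazy mixing matrix on the hypercube such that*
$$
\mathbb E\big[F(\bar x^{T+1})-\widehat F(\bar x^{T+1})\big]\ \ge\ \frac{m^{1/2-2.4\sqrt{1-\beta}}}{mS\,\ln^2T}.
$$
*The matrix has equal edge weights, and its self-weight depends only on $\beta$.*

**Remark 3.** For convex losses, D-SGD with $\eta_t\le1/L$ has expected generalization error at most $2L_G^2\sum_t\eta_t/(mS)$ on every lazy network [5], [3]. Theorem 3 rules out a guarantee of this order for DFedCata. At $\beta=0.99$ the loss is at least $m^{0.26}$, up to powers of $\ln T$.

### D. Trade-off Analysis

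Could a different acceleration rule avoid the gain? A *linear gossip scheme* is a sequence of real polynomials $Q_t$ with $\deg Q_t\le t$ and $Q_t(1)=1$. It may depend on $\psi$, but not on $m$ or $W$. This allows unlimited memory and time-varying coefficients. Its *rate* is
$$
\liminf_{t\to\infty}\ -\frac1t\ln\max_{[0,\psi]}|Q_t| .
$$
The scheme is *$\vartheta$-stable* if some constant $C$ gives $\|Q_t(W)\|_1\le Cm^\vartheta$ for all $t$, all $m$ and all $W\in\mathcal W_m(\psi)$. Let $R(\vartheta,\psi)$ be the supremum of the rates of such schemes.

**Theorem 4.** *For every fixed $\vartheta\in(0,1/2)$, as $\psi\to1$,*
$$
R(\vartheta,\psi)=(1-\psi)^{\alpha(\vartheta)+o(1)},\qquad
\alpha(\vartheta)=\frac{\pi}{2\pi-2\arcsin(1-2\vartheta)} .
$$

**Remark 4.** The exponent tends to $1$, the value for plain gossip, as $\vartheta\to0$. It tends to the Chebyshev value $1/2$ as $\vartheta\to1/2$. In between, for example, $\alpha(1/4)=3/5$. Within this class, every polynomial speed-up in the gap forces a polynomial gain in $m$.

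## V. Discussion

### A. Where the dependence on $\beta$ enters

The stability proof in [1] passes to a virtual sequence that mixes by plain gossip. That sequence reproduces the dynamics of the mean, but gradients are evaluated at the actual client models. The wave lives in the differences between those models, so the virtual sequence does not contain it. Our upper bound works directly with (2) and does not rely on (1).

### B. Scope of the results

All results are worst-case and asymptotic in $m$. We do not track how constants depend on the gap, and we report no experiments.

Theorem 2 is sharp for Definition 3, but we do not determine the exact exponent for the expected generalization error. The lower bound in Theorem 3 is below the sampling scale $(mS)^{-1/2}$, so it does not exhibit severe overfitting.

Theorem 4 concerns the gain, and we prove the link from gain to stability only for DFedCata. Its requirement that the scheme not depend on $m$ matters. If $m$ is known, one can approximate $w^k$ within $1/m$ by a polynomial of degree $O(\sqrt{k\ln m})$ [21], and that polynomial has bounded gain.

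## VI. Conclusion

On lazy networks with a fixed gap, the factor $\sqrt m$ in the stability bound of DFedCata can be reduced, and $\theta(\beta)$ is the limiting exponent over all gaps. The polynomial factor disappears for $\beta\le1/3$ and almost entirely remains for $\beta$ near $1$. The amplification behind it is shared by every gap-tuned linear scheme that accelerates gossip polynomially.

## References

[1] Q. Li, M. Zhang, Y. Liu, Q. Yin, L. Shen, X. Cao, "Boosting the performance of decentralized federated learning via Catalyst acceleration," arXiv:2410.07272.

[2] Y. Sun, L. Shen, D. Tao, "Towards understanding generalization and stability gaps between centralized and decentralized federated learning," arXiv:2310.03461.

[3] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia, "Improved stability and generalization guarantees of the decentralized SGD algorithm," ICML, 2024.

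[4] M. Hardt, B. Recht, Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," ICML, 2016.

[5] D. Richards, P. Rebeschini, "Graph-dependent implicit regularisation for distributed stochastic subgradient descent," JMLR, 2020.

[6] Q. Li et al., "Unveiling the power of multiple gossip steps: A stability-based generalization analysis in decentralized training," NeurIPS, 2025.

[7] J. Wang et al., "Unveiling high-probability generalization in decentralized SGD," arXiv:2605.10205.

[8] Y. Liang, Y. Sun, X. Cao, L. Shen, "Stability and generalization of Push-Sum based decentralized optimization over directed graphs," arXiv:2602.20567.

[9] H. Yuan, T. Ma, "Federated accelerated stochastic gradient descent," NeurIPS, 2020.

[10] A. Attia, T. Koren, "Algorithmic instabilities of accelerated gradient descent," NeurIPS, 2021.

[11] Y. Zhang et al., "Stability of SGD: Tightness analysis and improved bounds," UAI, 2022.

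[12] S. Muthukrishnan, B. Ghosh, M. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," Theory Comput. Syst., 1998.

[13] K. Scaman et al., "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[14] R. Berthier, F. Bach, P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531.

[15] N. Kluger, A. Attia, T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757.

[16] H. Akbari, P. Berenbrink, R. Elsässer, D. Kaaser, "Discrete load balancing in heterogeneous networks with a focus on second-order diffusion," ICDCS, 2015.

[17] V. Liskevich, M. Perelmuter, "Analyticity of submarkovian semigroups," Proc. AMS, 1995.

[18] M. Haase, P. Kunstmann, H. Vogt, "On the numerical range of generators of symmetric $L_\infty$-contractive semigroups," arXiv:1603.08862.

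[19] A. Figà-Talamanca, M. Picardello, *Harmonic Analysis on Free Groups*, Dekker, 1983.

[20] T. Driscoll, K.-C. Toh, L. Trefethen, "From potential theory to matrix iterations in six steps," SIAM Review, 1998.

[21] D. Newman, T. Rivlin, "Approximation of monomials by lower degree polynomials," Aequationes Math., 1976.

[22] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge, 1995.

# Appendix

Appendices A, B, C and D prove Theorems 1, 2, 3 and 4, respectively. We abbreviate $\theta=\theta(\beta)$ and $\delta=1-\beta$.

## A. Proofs for the Gain

### 1) Important Lemmas

For $0\le\kappa<1$, let
$$
\Omega_\kappa=\Big\{\frac{\cosh(\sigma+\mathrm iv)}{\cosh u}:\ u\ge0,\ 0\le\sigma\le\kappa u,\ v\in\mathbb R\Big\}.
$$

**Lemma 1 (The region).** *The set $\Omega_\kappa$ is compact and convex. It contains $[-1,1]$ and lies in the closed unit disk. Its tangent cone at $1$ is the sector $|\arg(1-\zeta)|\le\arcsin\kappa$.*

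*Proof.* Since $\Omega_0=[-1,1]$, assume $\kappa>0$. The set is the union over $u\ge0$ of the centered filled ellipses with semi-axes $\cosh(\kappa u)/\cosh u$ and $\sinh(\kappa u)/\cosh u$. These are continuous in $u$, at most $1$, and tend to $0$. So $\Omega_\kappa$ is compact and star-shaped about $0$, and the two inclusions hold.

Put $X=\sinh^2u$ and $g(X)=\sinh^2(\kappa u)$. The derivative $g'(X)=\kappa\sinh(2\kappa u)/\sinh(2u)$ decreases strictly from $\kappa^2$, so $g$ is strictly concave. The squared support function of the ellipse in direction $e^{\mathrm i\phi}$ is
$$
\frac{\cos^2\phi+g(X)}{1+X}.
$$
Its maximum $H^2$ is attained at a unique $X$, because $\cos^2\phi+g(X)-H^2(1+X)$ is strictly concave with maximum $0$. If this $X$ is positive, the ellipse is strictly convex. If it is zero, then $\cos\phi\ne0$. In both cases the supporting line meets $\Omega_\kappa$ in one point. Hence $\Omega_\kappa$ contains the boundary of its convex hull. Being star-shaped, it equals the hull.

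Finally, $e^{\mathrm i\phi}$ is an outer normal at $1$ exactly when $\cos\phi\ge0$ and $g(X)\le X\cos^2\phi$ for all $X$. This means $\cos\phi\ge\kappa$, which gives the tangent cone. ∎

**Lemma 2 (Network-independent calculus).** *Let $0<\vartheta\le1/2$, $p=1/(1-\vartheta)$ and*
$$
E=\{w:\ 2w-1\in\Omega_{1-2\vartheta},\ |w|\le\psi^{2\vartheta}\}.
$$
*For every bounded neighborhood $O$ of $E$ there is $C$ such that, for all $m$, all $W\in\mathcal W_m(\psi)$ and all real polynomials $Q$,*
$$
\|Q(W)(I-J)\|_p\le C\sup_O|Q|,\qquad \|Q(W)\|_1\le|Q(1)|+Cm^\vartheta\sup_O|Q| .
$$
*The first bound also holds on collections of Euclidean vectors.*

*Proof.* Put $q=1/\vartheta$ and $\kappa=1-2/q$. Following [18], symmetrize over pairs. For $h\in\mathbb C^m$, let $h_i^*$ be the complex conjugate of $h_i$ times $|h_i|^{q-2}$. Then
$$
\sum_i(Ph)_ih_i^*=\tfrac12\sum_{i,j}P_{ij}(h_jh_i^*+h_ih_j^*),\qquad
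\sum_i|h_i|^q=\tfrac12\sum_{i,j}P_{ij}(|h_i|^q+|h_j|^q).
$$
If $h_j=h_ie^{2u/q-\mathrm iv}\neq0$ with $u\ge0$, then
$$
\frac{h_jh_i^*+h_ih_j^*}{|h_i|^q+|h_j|^q}=\frac{\cosh(\kappa u+\mathrm iv)}{\cosh u}\in\Omega_\kappa .
$$
If exactly one of the two entries vanishes, the ratio is $0\in\Omega_\kappa$. By convexity, $\sum_i(Ph)_ih_i^*/\sum_i|h_i|^q\in\Omega_\kappa$. Hölder's inequality gives
$$
\|(\zeta-P)h\|_q\ge\operatorname{dist}(\zeta,\Omega_\kappa)\,\|h\|_q .
$$

Riesz–Thorin interpolation between $\|W^k-J\|_2\le\psi^k$ and $\|W^k-J\|_\infty\le2$ gives $\|W^k-J\|_q\le2\psi^{2\vartheta k}$. Combining the Neumann series with the last display, the norm of $(w-W)^{-1}$ on mean-zero vectors in $\ell_q$ is at most
$$
\frac2{\max\{\operatorname{dist}(2w-1,\Omega_\kappa),\ |w|-\psi^{2\vartheta}\}}\qquad(w\notin E).
$$
This bound is continuous off the compact convex set $E$ and does not depend on $W$. Cauchy's formula on a fixed contour in $O$ surrounding $E$ bounds $\|Q(W)(I-J)\|_q$. By symmetry and duality, the same bound holds for $p$.

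The second claim follows from $\|y\|_1\le\|y\|_p\le m^\vartheta\|y\|_1$. For vector entries, apply the scalar bound to their inner products with a standard Gaussian vector, and average the $p$-th powers. ∎

Let $\Pi_n$ be the adjacency matrix of the path on $n$ vertices. Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. They satisfy
$$
|\mathsf U_j(\cosh(\sigma+\mathrm iv))|\le(j+1)e^{\sigma j}\qquad(\sigma\ge0).\tag{3}
$$

**Lemma 3 (Layered networks).** *Let $u>0$, $\rho=1/\cosh u$ and $n\ge1$. For every $m\ge C_ue^{2un}$ there is $W=(I+P)/2\in\mathcal W_m(\frac{1+\rho}2)$ such that, for every function $Q:[-1,1]\to\mathbb C$ and every $1\le k\le n$,*
$$
\|Q(P)\|_1\ge c_ue^{uk}\,\big|Q(\tfrac\rho2\Pi_n)_{k1}\big| .
$$
*The constants are uniform for $u$ in compact subsets of $(0,\infty)$.*

*Proof.* Put $N=\lceil\rho/(1-\rho)\rceil$ and $n_j=\lceil e^{uj}\rceil+N$ for $j\ge0$. Then
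$$
\tfrac\rho2(n_{j-1}+n_{j+1})\le e^{uj}+\rho(N+1)\le n_j .
$$
Take layers $j=1,\dots,n$ with $n_j^2$ vertices. Join each vertex of layer $j$ to each vertex of layer $j+1$ with weight $\rho/(2n_jn_{j+1})$. Let $P_0$ be the weight matrix of two disjoint copies of this graph, padded with isolated vertices to size $m$.

The displayed inequality shows that $d=\mathbf 1-P_0\mathbf 1\ge0$. On the unit-norm layer indicators of each copy, $P_0$ acts as $\frac\rho2\Pi_n$, and it vanishes on the orthogonal complement of all these indicators. So $\|P_0\|_2\le\rho$ and $d\ne0$. The matrix
$$
P=P_0+\frac{dd^\top}{\mathbf 1^\top d}
$$
is symmetric and stochastic. By interlacing, its second eigenvalue is at most $\rho$.

Let $\varphi_j$ equal $1/n_j$ on layer $j$ of the first copy, $-1/n_j$ on layer $j$ of the second, and zero elsewhere. These vectors are orthogonal to $d$, so $P$ acts on them as $\frac\rho2\Pi_n$. They have disjoint supports and absolute sums $2n_j$. Testing $Q(P)$ on $\varphi_1$ proves the claim with $c_u=1/n_1$. ∎

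### 2) Proof of Theorem 1

**Part 1.** For $z=e^{\mathrm i\omega}$ and $x=1-\cos\omega$, direct expansion gives
$$
\begin{aligned}
|b(z)|^2&=1+2\beta(1+\beta)x,\\
|b(z)|^2(1-w_z)&=x(\delta+2\beta^2+2\beta x)-\mathrm i\,(\delta+2\beta x)\sin\omega,\\
|b(z)|^2(|\zeta_z|^2-1)&=4x(1-3\beta+2\beta x).
\end{aligned}\tag{4}
$$
Taking $z=1$ and $\sigma=u$ shows that $\kappa(\beta)\le1$. A representation with $\sigma<u$ forces $|\zeta_z|<1$. Conversely, if $0<|\zeta_z|<1$, then $\sigma=u+\ln|\zeta_z|+o(1)<u$ for large $u$. By (4), $|\zeta_z|<1$ is possible exactly when $\beta>1/3$, and it implies $0<x<1$ and $\zeta_z\notin\mathbb R$. This proves the threshold.

Now let $\beta>1/3$. For $0<x<1$,
$$
\Theta(x):=\tan|\arg(1-\zeta_z)|=\sqrt{\frac{2-x}x}\cdot\frac{\delta+2\beta x}{\delta+2\beta^2+2\beta x}\ \ge\ \frac{\delta+2\beta x}{4\sqrt x}.
$$
Lemma 1 gives $\kappa(\beta)\ge\inf_{0<x<1}\sin\arctan\Theta(x)>0$, so $\theta<1/2$. As $\beta\to1$, a value $\Theta(x)=O(\sqrt\delta)$ requires $x=O(\delta)$. In that range,
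$$
\Theta(x)=(1+o(1))\frac{\delta+2x}{\sqrt{2x}}\ge(2-o(1))\sqrt\delta .
$$
Hence $\kappa(\beta)\ge(2-o(1))\sqrt\delta$.

For the reverse bound, let $\beta>1/2$ and let $z_*$ have $x=\delta/2$. Write $\zeta_{z_*}=\zeta'+\mathrm i\zeta''$. By (4),
$$
0<1-\zeta'\le2\delta,\qquad \Theta_*:=\Theta(\delta/2)\le2\sqrt\delta\,\frac{1+\beta}{1+\beta^2}.\tag{5}
$$
Choose $\cosh u=1/\sqrt{\zeta'}$. Then $u\ge\tanh u=\sqrt{1-\zeta'}$. The equation $\cosh\sigma\cos v=\sqrt{\zeta'}$ gives $\sin^2v\ge1-\zeta'$, so $\sigma\le\sinh\sigma\le|\zeta''|/\sqrt{\zeta'(1-\zeta')}$. Therefore
$$
\kappa(\beta)\le\Theta_*/\sqrt{1-2\delta}.
$$
This is at most $(2+o(1))\sqrt\delta$, and it is below $0.2031$ at $\beta=0.99$.

**Part 2.** Let $\theta<\vartheta\le1/2$, and take $p$ and $E$ from Lemma 2. We have $G_k(w)=\sum_{j=0}^kz_1^jz_2^{k-j}$, where $z_1,z_2$ are the roots of $z^2-wb(z)$.

Suppose that $w\in E$ has a root $z$ on the unit circle. Then $\zeta_z=2w-1\in\Omega_{1-2\vartheta}$. A representation with $u>0$ contradicts $1-2\vartheta<\kappa(\beta)$. A representation with $u=0$ makes $\zeta_z$ real, so $z=\pm1$ by (4). But neither $w_1=1$ nor $w_{-1}<0$ belongs to $E$.

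The set $E$ is connected and both roots vanish at $0\in E$. So all roots lie in the open unit disk for $w\in E$. By compactness, their moduli stay bounded away from $1$ on a neighborhood of $E$. Lemma 2 gives $\varrho<1$ with
$$
\|G_k(W)(I-J)\|_p\le C_0\varrho^k,\tag{6}
$$
and it gives $\|G_k(W)\|_1\le Cm^\vartheta$.

Since $[0,\psi]\subset E$ for every $\psi<1$, the roots lie in the closed unit disk for all $w\in[0,1]$. Their product is $\beta w$, so we also have
$$
|G_k(w)|\le1/(1-\sqrt\beta)\qquad(0\le w\le1).\tag{7}
$$

**Part 3.** If $\theta\le\varepsilon$, any network and $k=1$ will do. Otherwise choose a representation in Definition 2 with $\sigma/u<\kappa(\beta)+\varepsilon$. Move $z$ slightly outside the unit circle, keeping $u$ fixed. By continuity the inequality persists. By (7) and the recursion for $G_k$,
$$
\sum_{k\ge0}G_k(W)z^{-k}=w_z(w_z-W)^{-1}=2w_z(\zeta_z-P)^{-1}.\tag{8}
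$$

Use Lemma 3 with the largest admissible $n$, so that $e^{2un}\asymp m$. The $(n,1)$ entry of $(\zeta_z-\frac\rho2\Pi_n)^{-1}$ is $2/(\rho\,\mathsf U_n(\zeta_z/\rho))$. By (3), the matrix in (8) has $1$-norm at least
$$
c\,e^{(u-\sigma)n}/(n+1)\ge c\,m^{\theta-\varepsilon/2}/\ln m .
$$
By (7), $\|G_k(W)\|_1=O(\sqrt m)$. So the term $k=0$ and the terms with $k>C\ln m$ contribute $O(1)$. Since $\sum_k|z|^{-k}<\infty$, one of the remaining lags has gain at least $m^{\theta-\varepsilon}$ for large $m$. ∎

## B. Proofs for the Stability Bounds

### 1) Important Lemmas

Put $h_t=e^{a\delta/t}-1=a\delta/t+O(t^{-2})$.

**Lemma 4 (Propagation).** *Let $\theta<\vartheta\le1/2$, $p=1/(1-\vartheta)$ and $D_s=(1+m^\vartheta/s)/m$. Suppose that $y$ and $r$ satisfy (2), and that $|r_i^t|\le h_t|y_i^t|+\iota_t\mathbb 1[i=1]$ with $\iota_t\ge0$. Then*
$$
\|y^t\|_p\le C\sum_{s<t}\iota_s\big(\varrho^{t-s}m^{\vartheta-1}+D_s(t/s)^a\big),\qquad
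\sum_{t\le T}\|r^t\|_1\le C\sum_{s\le T}\iota_sD_s(T/s)^a .
$$

*Proof.* By (6), $\|G_k(W)\|_p\le\Gamma_k:=1/\delta+C_0\varrho^k$. A collection with a single nonzero entry, of length one, has an image under $G_k(W)$ of $p$-norm at most $1/(\delta m)+C_0\varrho^km^{\vartheta-1}$. Split $r^t$ according to the two terms in its bound. Induction gives $\|y^t\|_p\le\sum_{s<t}\iota_sN_{t,s}$, where
$$
N_{t,s}=\frac1{\delta m}+C_0\varrho^{t-s}m^{\vartheta-1}+\sum_{s<j<t}\Gamma_{t-j}h_jN_{j,s}.
$$

Fix $s$ and let $M_t=N_{t,s}-C_0\varrho^{t-s}m^{\vartheta-1}\ge0$. Since $\sum_{j>s}h_j\varrho^{j-s}=O(1/s)$,
$$
M_t\le C_1D_s+\sum_{s<j<t}\Gamma_{t-j}h_jM_j .
$$
The sequence $V_t=C_1D_s+\sum_{s<j<t}h_jM_j$ is nondecreasing, and $M_t\le CV_t$. Insert this crude bound into the geometric part of $\Gamma$, and use $\sum_{j<t}\varrho^{t-j}h_j=O(1/t)$. This gives $M_t\le(1/\delta+C/t)V_t$. Hence
$$
V_{t+1}\le(1+a/t+C/t^2)V_t,
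$$
so $V_t\le CD_s(t/s)^a$. This proves the first bound. The second follows by summing $\|r^t\|_1\le h_t\|y^t\|_p+\iota_t/m$. ∎

**Lemma 5 (Clock).** *Suppose that at each step the partial derivative in a coordinate $\tau$ is the same at all clients and lies in $[-g,-3g/4]$. Then all clients share the same $\tau$. Its value increases by at least $g\eta_{t,k}/4$ between gradient query $(t,k)$ and the next query, and it is $O(g\ln(2T))$ throughout.*

*Proof.* Within a round, induction shows that the offset from the starting value lies in $[0,g\mu]$. So the proximal force lies in $[0,g/2]$, and each increment lies in $[g\eta_{t,k}/4,\ g\eta_{t,k}]$. Gossip preserves a common value, and extrapolation adds a nonnegative amount. The size bound follows from (2). ∎

### 2) Upper Bound

Let the differing sample belong to client 1, and let $I_t$ indicate that it is drawn in round $t$. Then $\mathbb EI_t\le K/S$. In this subsection, $y$ and $r$ denote differences between the two runs.

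At client $i$ in round $t$, let $o_k$ be the difference of the offsets $x_{i,k}^t-x_{i,0}^t$. Then $o_0=0$ and
$$
|o_{k+1}|\le(1-\eta_{t,k}\lambda)|o_k|+\eta_{t,k}L(|o_k|+|y_i^t|)+2\eta_{t,k}L_GI_t\mathbb 1[i=1].
$$
So Lemma 4 applies with $\iota_t=CI_t/t$. Take $\vartheta=\min\{\theta+\varepsilon,1/2\}$. By (2), Lipschitz continuity and boundedness, the loss difference is at most
$$
\min\Big\{U,\ C\sum_sI_s\frac{D_s}s\Big(\frac Ts\Big)^a\Big\}
\le Cm^\varepsilon\sum_sI_s\min\{1,\ As^{-1-a}+Bs^{-2-a}\}.
$$
For fixed $e>1$ we have $\sum_s\min\{1,Xs^{-e}\}\le C\min\{X,X^{1/e}\}$. Taking expectations, and using $A\le B$ and the trivial bound $U$, gives $\mathcal E_\psi\le Cm^\varepsilon\Phi$. ∎

### 3) Lower Bound

**Parameters.** Fix $0<\epsilon_0<\varepsilon/15$ with $\vartheta:=\theta+\epsilon_0\le1/2$. Theorem 1 supplies a network, a lag $1\le k_0\le C\ln m$ and a client, labelled 1, such that
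$$
\Lambda:=\sum_i|G_{k_0}(W)_{i1}|\ge m^{\vartheta-2\epsilon_0}.
$$
Let $d_i\in\{\pm1\}$ be the sign of $G_{k_0}(W)_{i1}$. Put
$$
N=\lceil m^{3\epsilon_0}\rceil,\qquad
s_1=\min\big\{S,\ \max\{1,A^{1/(1+a)},B^{1/(2+a)}\}\big\},\qquad
s_0=N\lceil s_1/N\rceil .
$$
Since $A\le B\le T^a$ and $a\le1$, we have $s_1\le\sqrt T$. For large $m$ it follows that
$$
k_0<N,\qquad s_1\le s_0\le2Ns_1,\qquad s_0\le2S,\qquad 3s_0\le T .
$$
The *pulse rounds* are $\mathcal T=\{s_0+N,s_0+2N,\dots,2s_0\}$.

**Losses.** The model is $(\tau,x)\in\mathbb R^2$. Let $\epsilon_1$ be a small constant and $g=\epsilon_1/\ln T$. Consider the clock of Lemma 5 with constant derivative $-g$. It stays in $[0,1/2]$. Let $\tau_t$ be its value at the last query of round $t$. Up to round $3s_0$, its query points are separated by at least $\Delta=cg/s_0$. Also $\tau_{3s_0}-\tau_{2s_0}\ge cg$.

We use the following functions.

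- $\chi$ is smooth, equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put $\chi_1(x)=x\chi(x)$.
- $\chi_2$ is smooth, equals $1$ for $\tau\le\tau_{2s_0}$ and $0$ for $\tau\ge\tau_{3s_0}$. Its first two derivatives are $O(1/g)$ and $O(1/g^2)$.
- $\phi$ is even, with $\phi(0)=0$ and $\phi'(x)=\max\{0,\min\{x,2r_0-x\}\}$ for $x\ge0$. Here $0<r_0\le1/2$, $Lr_0\le L_G/2$ and $Lr_0^2\le U/4$.

A sample $(d,e)\in\{\pm1\}\times\{0,1\}$ has loss
$$
\frac U2-(1-\epsilon_0)L\phi(x)-g\chi_1(\tau)
-\epsilon_1d\,\frac{x^2}2\chi\Big(\frac x\Delta\Big)\sum_{t\in\mathcal T}\chi\Big(\frac{\tau-\tau_t}\Delta\Big)
-\epsilon_2e\,\chi_2(\tau)\chi_1(x),
$$
where $\epsilon_2\le\epsilon_1g^2$ is chosen below. The last three terms have value, gradient and Hessian $O(\epsilon_1)$. So Assumptions 1 and 2 hold for small $\epsilon_1$. The test sample has loss $U/2+\epsilon_1\chi_1(x)$.

Client $i$ holds $S$ copies of $(d_i,0)$. On this dataset the coordinate $x$ stays zero. The second dataset replaces one sample of client 1 by $(d_1,1)$.

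**Favorable events.** For $s\in\mathcal T-k_0$, let $\mathcal A_s$ be the event that the new sample is drawn at the last step of round $s$, and at no other step of the first $3s_0$ rounds. These $s_0/N$ events are disjoint. Each has probability
$$
S^{-1}(1-1/S)^{3Ks_0-1}\ge c/S .
$$

Fix one of them. At every query, the last two terms of the loss have zero $\tau$-derivative, so the clock runs exactly as planned. After round $3s_0$, the new sample acts like the others.

From now on, $x$, $y$ and $r$ refer to the second coordinate in the second run. Assume that all queries have $|x|\le r_0$, and that those up to round $2s_0$ have $|x|\le\Delta/2$. Then $r^t=0$ for $t<s$, and
$$
r_i^s=\iota\,\mathbb 1[i=1],\qquad r_i^t=\big(h_t'+\mathbb 1[t\in\mathcal T]\,\nu_td_i\big)y_i^t\quad(t>s).\tag{9}
$$
With $a'=(1-\epsilon_0)a$, the coefficients are positive and satisfy
$$
\iota=\epsilon_2\eta_{s,K-1}\asymp\epsilon_2/s_0,\qquad
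h_t'=a'\delta/t+O(t^{-2}),\qquad \nu_t\asymp1/t,\qquad h_t'+\nu_t\le h_t .
$$
We analyze the linear system (2), (9), and then check that it satisfies the size conditions. By induction on the steps, it is then the true trajectory.

**Response of the mean.** The mean obeys $\bar x^{t+1}=(1+h_t')\bar y^t+u_t$. Here $u_s=\iota/m$, $u_t=\frac{\nu_t}m\sum_id_iy_i^t$ at the pulses after $s$, and $u_t=0$ otherwise.

Consider the response to a single input $u_j=1$. Put $v_t=\bar x^t-\bar x^{t-1}\ge0$ and, as in [1], $Z_t=\bar x^t+\beta v_t/\delta$. For $t>j$,
$$
v_{t+1}=\beta v_t+h_t'\bar y^t,\qquad Z_{t+1}=Z_t+h_t'\bar y^t/\delta,\qquad \bar y^t=Z_t-\beta^2v_t/\delta .
$$
Thus $Z_t$ is nondecreasing, and the first identity gives $v_t\le C(\beta^{t-j-1}+1/t)Z_t$. Consequently
$$
1\le Z_{t+1}/Z_t=1+a'/t+O(t^{-2}+\beta^{t-j-1}).
$$
The errors are summable, and $\delta Z_t\le\bar x^t\le\bar y^t\le Z_t$. So a unit input at round $j$ produces
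$$
\bar x^t\asymp\bar y^t\asymp(t/j)^{a'}\qquad(t>j).\tag{10}
$$

**The first pulse.** By Lemma 4, $\|y^j\|_p\le C\iota m^{\vartheta-1}$ for $j\le2s_0$. At $t=s+k_0$, equations (2) and (6) therefore give
$$
\|y^t-G_{k_0}(W)r^s\|_p\le C\frac{k_0}{s_0}\,\iota m^{\vartheta-1}=o(\iota\Lambda/m),
$$
because $s_0\ge m^{3\epsilon_0}$. By the choice of signs, $u_{s+k_0}=(1+o(1))\nu_t\iota\Lambda/m$.

**Later pulses.** There are at most $s_0/N$ of them, all at lag at least $N$. Since $\varrho^Nm^\vartheta\le1$ for large $m$, Lemma 4 gives $|u_t|\le C\iota D_s/s_0$ for each. Their absolute sum is at most
$$
\frac{C\iota D_s}N\le Cm^{-\epsilon_0}\,\frac\iota m\Big(1+\frac\Lambda{s_0}\Big).
$$
This is negligible compared with $u_s+u_{s+k_0}$. By (10),
$$
\bar x^{T+1}\asymp X:=\frac{\epsilon_2}{ms_0}\Big(1+\frac\Lambda{s_0}\Big)\Big(\frac T{s_0}\Big)^{a'},\qquad \max_{t\le T}|\bar y^t|\le CX .
$$

**Size conditions.** Lemma 4 with exponent $1/2$ gives $\|y^t\|_2\le C\iota/\sqrt m$ for $t\le2s_0$. Hence $|y_i^t|\le C\iota$ in these rounds. Every query in round $t$ has size at most $C|y_i^t|$. Since $\iota/\Delta=O(g)\to0$, the condition $|x|\le\Delta/2$ holds.

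For $j>2s_0$ we have $(I-J)r^j=h_j'(I-J)y^j$. So (6) gives
$$
\|(I-J)y^t\|_2\le\frac{C\iota}{\sqrt m}+\frac C{s_0}\max_{j<t}\|(I-J)y^j\|_2 .
$$
As $s_0$ is large, the left side is $O(\iota/\sqrt m)$ for all $t$. All queries therefore have size $O(X+\iota)$.

Let $\epsilon_2$ be the largest number not exceeding $\epsilon_1g^2$ for which $X\le c_1$, where $c_1$ is a small constant. Then all queries and the output lie in $[-r_0,r_0]$.

**Conclusion.** With this choice,
$$
X\ge c(mT)^{-2\epsilon_0}\min\{1,\ As_0^{-1-a}+Bs_0^{-2-a}\}.
$$
Summing over the favorable events and using $s_1\le s_0\le2Ns_1$, we get
$$
\mathcal E_\psi\ge\frac{c\,s_0}{NS}X\ge c(mT)^{-2\epsilon_0}N^{-4}\cdot\frac{s_1}S\min\{1,\ As_1^{-1-a}+Bs_1^{-2-a}\}.
$$
If $B\le1$, then $s_1=1$ and the expression after the dot is at least $B/S\ge\Phi$. If $B>1$, the minimum equals $1$ and $s_1/S\ge\Phi/2$. Hence $\mathcal E_\psi\ge c(mT)^{-14\epsilon_0}\Phi\ge(mT)^{-\varepsilon}\Phi$ for large $m$. ∎

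## C. Proof for the Convex Example

**Network.** Let $\mathcal L=\frac12(I-\mathrm{Adj}/(2n))$ on $\{0,1\}^{2n}$, where $\mathrm{Adj}$ is the adjacency matrix. It has eigenvalue $j/(2n)$ on the Walsh characters of degree $j$. With $z_*$ from (5), put
$$
\ell=2\operatorname{Re}(1-w_{z_*})\in(0,1),\qquad W=I-\ell\mathcal L .
$$
Then $w_z-W=\ell(\mathcal L-\nu)$ with $\nu=(1-w_z)/\ell$. At $z=z_*$ we have $\nu=\frac12\pm\frac{\mathrm i}2\Theta_*$.

At a vertex of Hamming weight $n$, the sums of the characters of each degree have generating function $(1-X)^n(1+X)^n=(1-X^2)^n$. So for non-real $\nu$, every entry of $(\mathcal L-\nu)^{-1}$ at Hamming distance $n$ equals
$$
\frac1m\sum_{l=0}^n\frac{(-1)^l\binom nl}{l/n-\nu}=\frac1m\cdot\frac{n!}{n^n\prod_{l=0}^n(l/n-\nu)} .
$$
Each column has $\binom{2n}n\ge m/(2n+1)$ such entries. Stirling's formula gives
$$
\|(\mathcal L-\nu)^{-1}\|_1\ge\exp\Big(-n-n\int_0^1\ln|x-\nu|\,dx-o(n)\Big).
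$$
Since $\frac12\int_{\mathbb R}\ln(1+y^2/x^2)\,dx=\pi|y|$, the integral at $z_*$ is at most $-1-\ln2+\pi\Theta_*/2$. For $\beta\ge0.96$, (5) gives $\Theta_*\le2.04\sqrt\delta$. The resulting exponent of $m=4^n$ is at least
$$
\frac12-\frac{\pi\Theta_*}{4\ln2}>\frac12-2.33\sqrt\delta .
$$

Define
$$
\alpha_{t,k}=\eta_{t,k}\prod_{k<l<K}(1-\lambda\eta_{t,l}),\qquad
\alpha_t=\sum_k\alpha_{t,k}\asymp\frac1t,\qquad
Y_t=\sum_{s<t}\alpha_sG_{t-s}(W).
$$
The function $\hat\alpha(z)=\sum_t\alpha_tz^{-t}$ is analytic and not identically zero on $|z|>1$. Choose such a $z$ near $z_*$ at which $\hat\alpha(z)\neq0$ and the strict exponent bound still holds. By (8),
$$
\sum_tY_tz^{-t}=\hat\alpha(z)\big(w_z(w_z-W)^{-1}-I\big).
$$
By (7), $\|Y_t\|_1=O(\sqrt m\ln(2t))$. Truncating the series as in Theorem 1 gives a round $t_*\le C\ln m$ with
$$
\Lambda:=\|Y_{t_*}\|_1\ge m^{1/2-2.35\sqrt\delta}.
$$
By translation invariance, every column of $Y_{t_*}$ has absolute sum $\Lambda$. Its signed sum is $O(\ln(2t_*))$. So its negative entries have absolute sum at least $\Lambda/3$. Put $D_{ij}=\mathbb 1[(Y_{t_*})_{ij}<0]$ and $D_i=\operatorname{diag}(D_{i1},\dots,D_{im})$.

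**Losses.** The model is $(\tau,x)\in\mathbb R\times\mathbb R^m$. Let $g=L_G/2$. Let $\tau_*$ be the first query point of round $t_*$ for the clock with derivative $-g$. Put $\Delta=\min\{1,g\eta_{t_*,0}/4\}\asymp1/t_*$.

Let $H_i(x)$ equal $\frac12|D_ix|^2$ if $|D_ix|\le\Delta$, and $\Delta|D_ix|-\Delta^2/2$ otherwise. This function is convex, $1$-smooth and $\Delta$-Lipschitz.

Let $\operatorname{smax}$ be the maximum of three numbers, convolved with a fixed smooth even density rescaled to have support in $[-\Delta^2/10,\Delta^2/10]^3$. It is convex, its gradient is a probability vector, and its Hessian is $O(\Delta^{-2})$. It equals the maximum near every point where one argument leads by at least $\Delta^2/3$.

A sample of client $i$ is $(i,\xi)$, with $\xi$ a uniform sign. Its loss is
$$
-g\tau-\epsilon_2\,\xi\langle e_i,x\rangle+\epsilon_1\operatorname{smax}\Big(0,\ H_i(x)+\Delta(\tau-\tau_*)+\frac{\Delta^2}3,\ 2\Delta(\tau-\tau_*)\Big),
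$$
where $e_i$ is the $i$-th basis vector. The loss is convex. All three arguments are $1$-smooth and $2\Delta$-Lipschitz, so the last term is $O(\epsilon_1)$-smooth. Assumption 1 holds for a small constant $\epsilon_1$ and $\epsilon_2=c\Delta/\ln T$.

**Trajectory.** Suppose $|x|\le\Delta/2$. Then the first argument leads when $\tau\le\tau_*-\Delta$, the second when $\tau=\tau_*$, and the third when $\tau\ge\tau_*+\Delta$. In each case the lead is at least $\Delta^2/3$. For small $\epsilon_1$, Lemma 5 shows that these cases cover all queries. So $H_i$ acts exactly once, and the $x$-block satisfies
$$
r_i^t=\epsilon_2\sum_k\alpha_{t,k}\,\xi_{i,k}^t\,e_i-\mathbb 1[t=t_*]\,\nu_*D_iy_i^t,\qquad \nu_*=\epsilon_1\alpha_{t_*,0}.
$$

In this linear system, coordinate $j$ of $y_i^t$ equals $\epsilon_2\sum_{s<t}\sum_k\alpha_{s,k}\xi_{j,k}^s(M_{t,s})_{ij}$, where
$$
M_{t,s}=G_{t-s}(W)-\mathbb 1[s<t_*<t]\,\nu_*\,G_{t-t_*}(W)\big(D\circ G_{t_*-s}(W)\big)
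$$
and $\circ$ is the entrywise product. By (7), the columns of $M_{t,s}$ have Euclidean norm $O(1)$. By translation invariance, so do its rows. Hence all queries have $|x|\le C\epsilon_2\ln T\le\Delta/2$ for small $c$, and the linear system is the true trajectory.

**Generalization error.** Let $\bar\xi_j$ be the mean of the signs in the dataset of client $j$. Then
$$
F-\widehat F=\frac{\epsilon_2}m\sum_j\bar\xi_j\langle e_j,x\rangle,\qquad \mathbb E[\bar\xi_j\,\xi_{j,k}^s]=\frac1S .
$$
It follows that
$$
\mathbb E\big[\bar\xi_j\langle e_j,\bar r^t\rangle\big]=\frac{\epsilon_2}{mS}\Big(\alpha_t+\mathbb 1[t=t_*]\,\nu_*\sum_iD_{ij}\,|(Y_{t_*})_{ij}|\Big).
$$
All these terms are nonnegative, and the weights $G_{T-t}(1)$ in (2) are at least $1$. So the expected generalization error is at least
$$
\frac{\nu_*\epsilon_2^2\Lambda}{3mS}\ge\frac{c\,m^{1/2-2.35\sqrt\delta}}{mS\,\ln^3m\,\ln^2T}.
$$
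For large $m$ this exceeds the stated bound. ∎

## D. Proof for the Trade-off

### 1) Facts from Potential Theory

For real $a_0<a_1$ and $0<\phi<\pi/2$, let $\mathcal F(a_0,a_1,\phi)$ be the closed lens $\{\zeta:|\arg\frac{a_1-\zeta}{\zeta-a_0}|\le\phi\}$, with its two vertices included. The Green function of its complement, with pole at infinity, is
$$
g_{\mathcal F}(\zeta)=\ln\left|\frac{1+M^{\alpha_\phi}}{1-M^{\alpha_\phi}}\right|,\qquad
M=\frac{\zeta-a_1}{\zeta-a_0},\qquad \alpha_\phi=\frac\pi{2\pi-2\phi}.\tag{11}
$$
Indeed, $M^{\alpha_\phi}$ maps the complement conformally onto the right half-plane and sends $\infty$ to $1$.

We use three standard facts [22, Sections 4.3 and 5.5].

- **Bernstein–Walsh inequality.** If $\deg Q\le t$, then $|Q(\zeta)|\le e^{tg_{\mathcal F}(\zeta)}\max_{\mathcal F}|Q|$, where $g_{\mathcal F}=0$ on $\mathcal F$.
- **Sharpness.** If $1\notin\mathcal F$, there are polynomials with $\deg Q_t\le t$, $Q_t(1)=1$ and $\max_{\mathcal F}|Q_t|^{1/t}\to e^{-g_{\mathcal F}(1)}$.
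- **Two-constants theorem.** Suppose $|Q|\le M_1$ on a part of the boundary of a bounded domain that has harmonic measure $\omega$ at an interior point, and $|Q|\le M_2$ on the rest. Then $|Q|\le M_1^\omega M_2^{1-\omega}$ at that point.

Put $\kappa=1-2\vartheta$ and $\gamma=1-\psi$, with $\gamma$ small.

### 2) No Stable Scheme Is Faster

Let $(Q_t)$ be $\vartheta$-stable, and put $\widetilde Q_t(\zeta)=Q_t(\frac{1+\zeta}2)$. Fix $0<\kappa'<\kappa$ and $0<\phi<\arcsin\kappa'$.

**Step 1: boundedness on ellipses.** Let $\rho=1/\cosh u\le1-2\gamma$. The networks of Lemma 3 then belong to $\mathcal W_m(\psi)$. Expand
$$
\widetilde Q_t(\zeta)=\sum_{j\ge1}b_j\mathsf U_{j-1}(\zeta/\rho).
$$
Let $k$ attain $M_*=\max_j|b_j|e^{\kappa uj}$. Choose an integer $l\ge1$ with $\sum_{j\ge2l}e^{-\kappa uj}\le1/2$, and put $n=k+l-1$.

By the Chebyshev recursion, $\mathsf U_{j-1}(\Pi_n/2)e_1=e_j$. Here the basis vectors are extended to be odd and $2(n+1)$-periodic in $j$. Apart from $j=k$, only indices $j\ge k+2l$ contribute to coordinate $k$. Therefore
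$$
\big|\widetilde Q_t(\tfrac\rho2\Pi_n)_{k1}\big|\ge|b_k|-\sum_{j\ge k+2l}|b_j|\ge\tfrac12M_*e^{-\kappa uk}.
$$
Apply Lemma 3 with $m\asymp e^{2un}$. Stability gives $M_*e^{(1-\kappa)uk}\le Ce^{2\vartheta u(k+l)}$. Since $1-\kappa=2\vartheta$, we get $M_*\le C$, independently of $t$. By (3),
$$
\big|\widetilde Q_t\big(\cosh(\sigma+\mathrm iv)/\cosh u\big)\big|\le C\qquad(0\le\sigma\le\kappa'u).
$$
The constant is uniform for $u$ in compact sets.

**Step 2: boundedness on a lens.** By Lemma 1, $\mathcal F_0=\mathcal F(a_0,1,\phi)\subset\Omega_{\kappa'}$ for some $a_0\in(\frac12,1)$ independent of $\gamma$. Let $\mathcal F=(1-2\gamma)\mathcal F_0$.

Multiplying by $1-2\gamma$ amounts to increasing $u$. So every point of $\mathcal F$ has a representation of the kind used in Step 1. Since $\mathcal F$ stays away from $0$, the values of $u$ involved lie in a compact subset of $(0,\infty)$. Hence $\sup_t\max_{\mathcal F}|\widetilde Q_t|<\infty$.

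**Step 3: the rate.** By (11), $g_{\mathcal F}\le C_2\gamma^{\alpha_\phi}$ on the circle $|\zeta-1|=4\gamma$, with $C_2$ independent of $\gamma$.

Slit the enclosed disk along $[1-4\gamma,1-2\gamma]$. By scaling, the slit has harmonic measure $\omega>0$ at the point $1$, where $\omega$ is an absolute constant. On the slit, $|\widetilde Q_t|\le\max_{[0,\psi]}|Q_t|$. The two-constants theorem and the Bernstein–Walsh inequality give
$$
0=\ln|\widetilde Q_t(1)|\le\omega\ln\max_{[0,\psi]}|Q_t|+C_2\gamma^{\alpha_\phi}t+O(1)\qquad(t\to\infty).
$$
Thus $R(\vartheta,\psi)\le(C_2/\omega)\gamma^{\alpha_\phi}$. The angle $\phi$ can be taken arbitrarily close to $\arcsin\kappa$ from below.

### 3) A Scheme Attaining the Exponent

Let $\phi_0=\arcsin\kappa$ and fix $\phi\in(\phi_0,\pi/2)$. Take $E$ from Lemma 2. By Lemma 1 and the inequality $\psi^{2\vartheta}\le1-2\vartheta\gamma$, every $w\in E$ satisfies
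$$
0\le\operatorname{Re}w\le1-2\vartheta\gamma,\qquad
|\operatorname{Im}w|\le\min\{\tfrac12,\ (1-\operatorname{Re}w)\tan\phi_0\}.
$$
For small $c_3>0$ and large $C_3$, both independent of $\gamma$, it follows that
$$
\Big|\arg\frac{1-c_3\gamma-w}{w+C_3}\Big|\le\arctan\frac{\tan\phi_0}{1-c_3/(2\vartheta)}+\frac1{C_3}<\phi .
$$
So $E$ lies in the interior of $\mathcal F=\mathcal F(-C_3,\,1-c_3\gamma,\,\phi)$.

Take the polynomials $Q_t$ from the sharpness statement, and replace their coefficients by their real parts. This preserves $Q_t(1)=1$. It does not increase $\max_{\mathcal F}|Q_t|$, because $\mathcal F$ is symmetric about the real axis.

These polynomials are uniformly bounded on $\mathcal F$, so the scheme is $\vartheta$-stable by Lemma 2. Since $[0,\psi]\subset E$, its rate is at least $g_{\mathcal F}(1)$. By (11), this is at least $c_4\gamma^{\alpha_\phi}$, with $c_4>0$ independent of $\gamma$. Letting $\phi$ decrease to $\phi_0$ completes the proof of Theorem 4. ∎
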